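# Forward-Only Learning in Symplectic Networks: Exact Gradients and a Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

PEPITA and Forward-Forward replace the backward pass with a second forward pass on a modified input. We ask in which deep networks this can reproduce backpropagation, in the limit of a small modification. In a class of residual networks with symplectic layers, we show that the Hebbian update shared by the two algorithms is exactly the backpropagation update for a transformed output error, at every depth and for all weights. Suitable top-down pathways then give the true gradient or an unbiased estimate of it. A fixed feedback matrix gives local exponential convergence if it is aligned with the teacher and the loss grows quadratically.

Our main result is a converse. Consider a chain of analytic blocks of equal width, at least three, whose Jacobians are invertible and span all matrices. Suppose some local forward-only rule vanishes, block by block, on exactly the same two-example batches as the gradient, for an open set of inputs and biases and for all output errors. Then every block except possibly the first three and the last two is symplectic. This holds even if the feedback is designed with full knowledge of the network.

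## 1 Introduction

Backpropagation (BP) assigns credit by sending the error through the transposed Jacobians of the layers, in reverse order. Forward-only algorithms try to do without this circuit. PEPITA (Dellaferrera & Kreiman, 2022) adds a projection of the error to the input and runs the network again. Forward-Forward (FF; Hinton, 2022) contrasts a layerwise "goodness" on real and negative data.

Srinivasan et al. (2024) showed that the two rules essentially coincide when the negative data are produced by top-down feedback. They analyzed two-layer networks and trained deeper ones, where accuracy stagnated or declined with depth. They left open both the theory of deep networks and the cause of the gap with BP.

Behind these problems lies a structural question. A perturbation of the input is shaped by the layers that *precede* a synapse, while the backpropagated error is shaped by those that *follow* it. When can one perturbation carry the right error to all layers at once? We show that the answer is governed by whether the layers are *symplectic*, that is, whether they preserve a nondegenerate antisymmetric bilinear form.

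Our contributions, all in the small-perturbation limit, are the following:

*(i)* In symplectic residual networks, the PEPITA/FF update equals the BP update for a transformed output error, at any depth and for any weights (Theorem 1).

*(ii)* A top-down network that inverts the forward map makes the update exact. Input noise makes it unbiased without such a network, and we determine the number of noise passes needed for alignment with the gradient up to a constant factor (Theorem 2).

*(iii)* With fixed feedback and a quadratically growing loss, two passes per example give local exponential convergence at any depth, under an alignment condition on the teacher's input-output map (Theorem 3).

*(iv)* Under the nondegeneracy assumptions of Section 4, a rule that merely shares the stationary batches of BP can exist only if the interior blocks are symplectic (Theorem 4). In particular, generic constant-width tanh networks with at least 13 hidden layers admit no such rule (Corollary 5).

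**Table 1.** Ways of recovering the gradient without a BP circuit.

| Method | Signal enters at | Requirement | Update |
|---|---|---|---|
| Node perturbation | every layer | hidden noise, broadcast loss | unbiased |
| Equilibrium propagation | output | reciprocal connections, relaxation | exact |
| Hamiltonian echo | output | time reversal of the system | exact |
| Moonwalk | input | input gradient, inverse Jacobian at each layer | exact |
| Theorem 2(a) | input | symplectic layers, top-down inverse | exact |
| Theorem 2(b, c) | input | symplectic layers, input noise | unbiased |

## 2 Background and related work

### 2.1 Learning rules that recover the gradient

Perturbation methods correlate the loss with noise injected into weights or hidden units (Williams, 1992; Ren et al., 2023). Their variance grows with the number of perturbed variables. Kolen & Pollack (1994) and Akrout et al. (2019) instead learn a layerwise backward path. Equilibrium propagation (Scellier & Bengio, 2017) contrasts two steady states of a recurrent network.

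Two lines of work are closest to our positive results. Hamiltonian echo backpropagation (López-Pastor & Marquardt, 2023) obtains exact gradients by time-reversing a physical system, and can yield contrastive Hebbian rules (Dauphin & Pourcel, 2026). Pourcel et al. (2025) relate it to equilibrium propagation and find that the initial-value formulation, without reversal, leaves intractable boundary terms. Moonwalk (Krylov et al., 2024) starts from the input gradient and recovers all other gradients in a forward sweep, by applying an inverse Jacobian at each layer. In our setting the ordinary forward pass performs this operation.

The architecture of Section 3 is essentially that of Chang et al. (2018) and of the gradient modules of Jin et al. (2020a). The equivalence of the tangent and adjoint equations of a symplectic map is classical. Our contributions are its consequences for forward-only learning and, above all, the converse, for which we know no precedent.

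### 2.2 Theoretical analyses

Dellaferrera & Kreiman (2022) studied PEPITA in linear networks with one hidden layer. Srinivasan et al. (2024) approximated it by feedback alignment with an adaptive feedback matrix. Following Refinetti et al. (2021), they derived learning curves for a two-layer teacher-student model and identified the role of the teacher-feedback alignment $\tilde W_2\tilde W_1F$. Wu et al. (2026) prove convergence of multilayer FF up to an error plateau, under layerwise Polyak–Łojasiewicz conditions.

### 2.3 The PEPITA and Forward-Forward updates

A *clean* pass on the input $x$ gives the output $\hat y$ and the error $e=\nabla_{\hat y}\mathcal L$. A *modulated* pass is then run on $x^{err}=x-\varepsilon v$. PEPITA takes $v=Fe$ for a feedback matrix $F$. For a layer $h=\sigma(Wz)$, the Hebbian form of PEPITA is

$$\Delta W\;\propto\; h\,z^\top-h^{err}z^{err\,\top}. \tag{1}$$

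For ReLU units this is also the FF update for the goodness $\frac12\|h\|^2$ (Srinivasan et al., 2024).

Throughout, $\Delta$ denotes the contrast between the passes divided by $\varepsilon$, in the limit $\varepsilon\to0$. Parameters move by $-\eta\Delta\theta$.

We write the states of the network as $z_0=x,\dots,z_L=\hat y=\Phi_\theta(x)$, and set

$$A_\ell=\frac{\partial z_\ell}{\partial z_{\ell-1}},\qquad J_\ell=A_\ell\cdots A_1,\qquad J=J_L,\qquad P=\frac{\partial\Phi_\theta}{\partial\theta}.$$

The two signals to be compared are the forward perturbation $\delta_\ell$ and the backpropagated error $g_\ell$:

$$\delta_0=v,\quad \delta_\ell=A_\ell\,\delta_{\ell-1};\qquad\qquad g_L=e,\quad g_{\ell-1}=A_\ell^\top g_\ell. \tag{2}$$

The BP update is $\nabla_\theta\mathcal L=P^\top e$.

## 3 Forward-only learning in symplectic networks

### 3.1 Architecture and learning rule

Let $n$ be even, split $z=(q,p)\in\mathbb R^n$ into two halves, and let

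$$\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$

Each layer reads one half of the state and writes to the other:

$$h_\ell=\sigma_\ell(W_\ell z_{\ell-1}+c_\ell),\qquad z_\ell=z_{\ell-1}+\Omega W_\ell^\top S_\ell h_\ell+b_\ell. \tag{3}$$

Here $W_\ell=W_\ell\Pi_\ell$, where $\Pi_\ell$ projects on the half being read, and $S_\ell$ is a fixed diagonal matrix of signs. The number of hidden units is arbitrary and the activations $\sigma_\ell$ are $C^2$. Inputs can be padded to dimension $n$, and the loss may ignore some outputs.

The learning rule is (1), together with contrasts for the biases:

$$\Delta\theta=\lim_{\varepsilon\to0}\frac{a(x)-a(x^{err})}{\varepsilon},\qquad a=\big(S_\ell h_\ell z_{\ell-1}^\top\Pi_\ell,\;\;S_\ell h_\ell,\;\;\Omega z_\ell\big)_{\ell\le L}. \tag{4}$$

The three entries update $W_\ell$, $c_\ell$ and $b_\ell$. The first two are the parameter gradient of the goodness

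$$G_\ell(z)=\sum_i (S_\ell)_{ii}\,\varphi_\ell\big((W_\ell z+c_\ell)_i\big),\qquad \varphi_\ell'=\sigma_\ell.$$

For ReLU, $G_\ell$ is half a signed sum of squared activities. In these terms, layer (3) is $z\mapsto z+\Omega\nabla G_\ell(z)+b_\ell$.

Since $\Pi_\ell\Omega\Pi_\ell=0$, we have $W_\ell z_{\ell-1}=W_\ell(z_\ell-b_\ell)$. Hence each layer is invertible, and $\Phi_\theta^{-1}$ is again a network of the form (3).

The matrix $W_\ell$ appears twice in (3), but the copies need not be tied by hand. If two independent matrices receive the same Hebbian update and weight decay $\lambda$, their difference is multiplied by $1-\eta\lambda$ at each step (Kolen & Pollack, 1994). Our theorems concern the state in which they agree.

These networks can imitate ordinary ones at the same depth, as we show in Appendix C.

**Proposition 1.** *Every fully connected network with $L$ layers of width $m$ and input dimension $m$ is a limit, uniformly on compact sets, of rescaled outputs of networks (3) with $n=4m$ and $L$ layers of $2m$ units with the same activations.*

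### 3.2 The modulated pass is a backward pass

**Theorem 1.** *For every network (3), all weights, every input and every perturbation $v$,*

$$\Delta\theta=P^\top\,\Omega Jv. \tag{5}$$

*That is, in all layers simultaneously, (4) is the BP update for the output error $\Omega Jv$.*

*Proof.* Drop the layer index where it is clear, and let $D=\operatorname{diag}\sigma'(Wz+c)$. Then $A=I+\Omega H$, where $H=W^\top SDW$ is symmetric and $H\Omega H=0$. Using $\Omega^\top\Omega=I$ and $\Omega^2=-I$,

$$A^\top\Omega A=\Omega+H-H+H\Omega H=\Omega. \tag{6}$$

Run BP from $g_L=\Omega\delta_L=\Omega Jv$. If $g_\ell=\Omega\delta_\ell$, then (2) and (6) give $g_{\ell-1}=A_\ell^\top\Omega A_\ell\delta_{\ell-1}=\Omega\delta_{\ell-1}$. Thus $g_\ell=\Omega\delta_\ell$ for every $\ell$.

The BP update of layer $\ell$ is the parameter gradient of $\langle g_\ell,\Omega W^\top Sh+b\rangle=\langle W\delta_\ell,Sh\rangle+\langle\Omega\delta_\ell,b\rangle$, with $\delta_\ell$ and $z_{\ell-1}$ held fixed. It equals

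$$\big(SDW\delta_\ell\,z_{\ell-1}^\top\Pi+Sh\,\delta_\ell^\top\Pi,\;\;SDW\delta_\ell,\;\;\Omega\delta_\ell\big).$$

Since $\Pi\Omega H=0$, we have $\Pi\delta_\ell=\Pi\delta_{\ell-1}$. We may therefore replace $\delta_\ell$ by $\delta_{\ell-1}$ in the first two entries. The result is the derivative of $a$ in the direction $v$, which is (4). ∎

The proof also applies to ReLU wherever no preactivation is zero. For $C^2$ activations, a finite $\varepsilon$ adds an error $O(\varepsilon)$.

### 3.3 Top-down pathways that give the gradient

Theorem 1 reduces credit assignment in all $L$ layers to the single equation $\Omega Jv=e$. By (6), its solution is $v=\Omega^\top J^\top e$. This depends only on the input-output map, so the top-down pathway needs no access to hidden layers.

**Theorem 2.** *Consider a network (3), of any depth and with any weights, and the rule (4).*

**(a) Top-down network.** *Let $\Psi$ be a $C^1$ map and $x^{err}=x+\Psi(\hat y-\varepsilon\Omega^\top e)-\Psi(\hat y)$. Then $\Delta\theta=P^\top\tilde e$, where*

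$$\|\tilde e-e\|\le\|J\,D\Psi(\hat y)-I\|\,\|e\|.$$

*For $\Psi=\Phi_\theta^{-1}$, the update is exactly $\nabla_\theta\mathcal L$.*

**(b) Two passes and a scalar loss.** *Assume that $\sigma_\ell',\sigma_\ell''$ are bounded and that $\mathcal L$ is $C^1$ with polynomially bounded gradient. Run the clean pass on $x+s\xi$, with $\xi\sim\mathcal N(0,I)$ and $s>0$, and observe the loss $\mathcal L$. Modulate this input with $v=s^{-1}(\mathcal L-\beta)\Omega^\top\xi$, where $\beta$ is any constant. Then*

$$\mathbb E\,\Delta\theta=\nabla_\theta\,\mathbb E\,\mathcal L\big(\Phi_\theta(x+s\xi)\big).$$

**(c) End-to-end mirror.** *Use $k\le n$ extra forward passes to measure the responses $J\xi_j$ to uniformly random orthonormal probes $\xi_1,\dots,\xi_k$. Set $F=\frac nk\,\Omega^\top\sum_j\xi_j(J\xi_j)^\top$ and $v=Fe$. Then $\mathbb E\,\Delta\theta=\nabla_\theta\mathcal L$. If $\|J_\ell\|\le\Lambda$ and $\|\partial z_\ell/\partial(W_\ell,c_\ell,b_\ell)\|\le\Gamma$ for all $\ell$, then*

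$$\mathbb E\|\Delta\theta-\nabla_\theta\mathcal L\|^2\le\Gamma^2\Lambda^4\Big(\frac nk-1\Big)\|\nabla_\theta\mathcal L\|^2.$$

**(d) Lower bound.** *Suppose a procedure chooses $v\neq0$ from the clean pass and $k$ adaptive probes, observing only outputs and the error. There is a linear network (3) and an example on which*

$$\mathbb E\cos^2\angle(\Delta b_1,\nabla_{b_1}\mathcal L)\le 2(k+1)/n.$$

*On the same network, the mirror in (c) attains $k/n$.*

The proof is in Appendix A. Part (a) borrows the difference correction of Lee et al. (2015), and with an exact inverse it is a one-way analogue of the Hamiltonian echo. Part (b) has the form of a score-function estimator, although no parameter affects the law of the noise. It works because changing a parameter displaces the input along a divergence-free field.

Part (c) replaces the layerwise factorized mirror of Srinivasan et al. (2024) with a Hebbian product between input and output. Depth and hidden width enter its variance bound only through $\Lambda$ and $\Gamma$.

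### 3.4 Teacher-student dynamics with fixed feedback

We now return to the original protocol, with two passes and a fixed matrix $F$. Let the inputs have compact support, let $y=\Phi_{\theta^*}(x)$ for a teacher $\theta^*$, and let $e=\hat y-y$. By Theorem 1, the mean learning dynamics are

$$\dot\theta=-\mathbb E\big[P^\top M_\theta(x)\,e\big],\qquad M_\theta(x)=\Omega J_\theta(x)F. \tag{7}$$

Gradient flow is the same equation with $M=I$. Let $d(\theta)$ be the distance from $\theta$ to the set of zero-loss parameters. We assume *quadratic growth*: for some $\gamma>0$, $\mathbb E\|e\|^2\ge\gamma\,d(\theta)^2$ near $\theta^*$. This is a standard condition for exponential convergence of BP. It holds, for instance, on a finite dataset with a nonsingular tangent kernel.

**Theorem 3.** *Assume quadratic growth, and let $0<\mu'<\mu$. Suppose that $u^\top M_{\theta^*}(x)u\ge\mu\|u\|^2$ for all $u$ and all $x$ in the support. Then every solution of (7) starting sufficiently near $\theta^*$ converges to a zero-loss point, and*

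$$d(\theta_t)\le e^{-\mu'\gamma t}\,d(\theta_0).$$

*If instead $u^\top M_{\theta^*}(x)u\le-\mu\|u\|^2$ throughout, there is a ball around $\theta^*$ from which every solution with nonzero initial loss exits.*

The proof is in Appendix B. The matrix $M_{\theta^*}$ is the deep counterpart of the teacher-feedback alignment $\tilde W_2\tilde W_1F$. The next statement, proved in Appendix C by the uncomputation trick of Bennett (1973), shows that alignment does not restrict what a teacher can compute.

**Proposition 2.** *Let $f$ consist of output coordinates, from one half of the state, of an $L$-layer network (3). For each $\kappa>0$ there is a $(2L+1)$-layer network (3), with a linear middle layer and two extra state coordinates per component of $f$, that maps $(x,0,0)$ to $(x,0,\kappa f(x))$. For $F=\Omega^\top$ it satisfies $u^\top Mu\ge(1-\kappa\|Df(x)\|)\|u\|^2$ at these inputs.*

## 4 On the necessity of symplectic layers

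Could better feedback, or a better local rule, achieve the same in other architectures? We now allow both to be arbitrary, and we ask for much less than the gradient.

### 4.1 General forward-only rules

Consider a chain of blocks

$$z_\ell=f_\ell(z_{\ell-1})+b_\ell,\qquad \ell=1,\dots,L,$$

where each $f_\ell:\mathbb R^n\to\mathbb R^n$ is real analytic with invertible Jacobian $A_\ell(z)$. A block may contain several layers.

We call a block **rich** if the matrices $A_\ell(z)$ span $\mathbb R^{n\times n}$. By analyticity, they then do so as $z$ ranges over any nonempty open set. Richness excludes degenerate cases such as linear blocks and blocks with noninteracting channels. Two generic tanh layers form a rich block (Section 4.3). Rich symplectic blocks also exist: symplectic matrices near $I$ span $\mathbb R^{n\times n}$, and any finitely many of them are the Jacobians of an analytic Hamiltonian flow at its equilibria.

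A **forward-only rule** is given by

$$\delta_0=F(b,x)\,e,\qquad \Delta b_\ell=K_\ell(b_\ell,z_{\ell-1})\,\delta_{\ell-1}. \tag{8}$$

The matrix $F$ is an arbitrary function of the input and of all biases $b=(b_1,\dots,b_L)$. The matrix $K_\ell$ is continuous in $z_{\ell-1}$. Both may depend on all the maps $f_1,\dots,f_L$. The only restrictions are that a block cannot read the biases of other blocks, and that the error reaches it through its input.

Any $C^1$ function of a block's parameters and of its activities in the two passes, vanishing when the passes agree, has the limit (8). This includes PEPITA, with or without weight mirroring, and the FF contrast (1).

Fix nonempty open sets of inputs and of biases. A *batch* consists of two inputs from the first set with arbitrary errors $e,e'\in\mathbb R^n$. Updates and gradients are summed over the batch. A rule is

- **exact** if $\Delta b_\ell=\nabla_{b_\ell}\mathcal L$;
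- **descending** if $\langle\Delta b_\ell,\nabla_{b_\ell}\mathcal L\rangle>0$ whenever $\nabla_{b_\ell}\mathcal L\ne0$;
- **faithful** if $\Delta b_\ell=0$ exactly when $\nabla_{b_\ell}\mathcal L=0$.

Each condition is required for all blocks, all batches and all biases in the open set.

Exact rules are descending, and descending rules are faithful. For the nontrivial direction, suppose the gradient vanishes, and change $e'$ so that it becomes $tu$. Descent gives $t\langle\Delta b_\ell,u\rangle+O(t^2)>0$ for both signs of $t$ and every $u\neq0$. Hence $\Delta b_\ell=0$.

**Theorem 4.**

**(a) Necessity.** *Let $n\ge3$, $L\ge6$, and let every block be rich. If a faithful forward-only rule exists, there are constant invertible antisymmetric matrices $C_3,\dots,C_{L-2}$ such that*

$$A_\ell(z)^\top C_\ell\,A_\ell(z)=C_{\ell-1}\qquad\text{for all }z\in\mathbb R^n \tag{9}$$

*and all $4\le\ell\le L-2$. In particular $n$ is even, and these blocks are symplectic after linear changes of coordinates.*

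**(b) Sufficiency.** *If (9) holds for all $1\le\ell\le L$ with constant invertible antisymmetric matrices, an exact forward-only rule exists. Suppose also that $f_\ell$ depends on a scalar weight $w$, is jointly $C^2$ in $(z,w)$, and satisfies (9) with the same matrices for every $w$. Then, under the same feedback, there is a function $a_w$ determined by that block and $C_\ell$ such that*

$$\partial_w\mathcal L=\lim_{\varepsilon\to0}\varepsilon^{-1}\big[a_w(z_{\ell-1})-a_w(z_{\ell-1}^{err})\big].$$

### 4.2 Proof of Theorem 4

We use the following consequence of richness several times.

(∗) *If constant matrices satisfy $TA_\ell(z)=A_\ell(z)T'$ on an open set, then $T=T'$ is a multiple of $I$. The same holds with $A_\ell^\top$ in place of $A_\ell$.*

Indeed, by linearity $TY=YT'$ for every matrix $Y$. Taking $Y=I$ gives $T=T'$, and this matrix commutes with all others.

**Step 1: a faithful rule is BP times an input-independent matrix.** Fix $b$. The bias gradient is $g_\ell$, and $e\mapsto g_\ell$ is a linear bijection. So for one example we can write $\Delta b_\ell=N_\ell(b,x)g_\ell$.

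For inputs $x,x'$, choose errors with $g_\ell'=-g_\ell$. The batch gradient vanishes, so $(N_\ell(b,x)-N_\ell(b,x'))g_\ell=0$. Since $g_\ell$ is arbitrary, $N_\ell=N_\ell(b)$ does not depend on $x$. Taking $e'=0$ shows that it is invertible. It follows from (8) that $K_\ell$ and $F$ are invertible along these trajectories.

Fix $(x^*,b^*)$ in the open sets, with trajectory $z^*_\ell$. By the inverse function theorem, each $(z_\ell,b)$ near $(z_\ell^*,b^*)$ comes from a unique input near $x^*$. The identities below hold on product neighborhoods of these points, which we shrink finitely many times.

We have $g_\ell=B_\ell^b(z_\ell)\,\delta_\ell$ for all $e$, where

$$B_\ell^b(z)=N_\ell(b)^{-1}R_\ell(b_\ell,z). \tag{10}$$

Here $R_\ell(b_\ell,z)$ is $K_\ell A_\ell^{-1}$ evaluated at the local preimage $f_\ell^{-1}(z-b_\ell)$. It is invertible and continuous in $z$. Since $\delta_{\ell-1}$ ranges over $\mathbb R^n$, (2) gives, for $\ell\ge2$,

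$$B_{\ell-1}^b(z)=A_\ell(z)^\top\,B_\ell^b\big(f_\ell(z)+b_\ell\big)\,A_\ell(z). \tag{11}$$

**Step 2: locality fixes $B_\ell$ up to a scalar factor.** Write $B_\ell^*$ for $B_\ell^{b^*}$. Fix $3\le j\le L-2$, and let $b$ differ from $b^*$ only in $b_j=b_j^*+t$. Define

$$T_\ell(z)=B_\ell^b(z)\,B_\ell^*(z)^{-1}.$$

For $\ell\ne j$, (10) shows that $T_\ell$ is constant in $z$. For $\ell\neq j$ and $\ell\ge2$, (11) shows that

$$T_{\ell-1}(z)\,A_\ell(z)^\top=A_\ell(z)^\top\,T_\ell. \tag{12}$$

Apply (∗) to (12) at $\ell=j-1$ and at $\ell=j+2$. This gives $T_{j-1}=\lambda'(t)I$ and $T_{j+1}=\lambda(t)I$, with nonzero scalars. Then (12) at $\ell=j+1$ gives $T_j=\lambda(t)I$.

Now compare (11) at $\ell=j$ for $b$ and for $b^*$. With $\chi=\lambda'/\lambda$, we obtain

$$B_j^*(z+t)=\chi(t)\,B_j^*(z)$$

for all $z$ near $z_j^*$ and all small $t$. This identity shows that $\chi$ is continuous, that $\chi(0)=1$, and that $\chi(s+t)=\chi(s)\chi(t)$ for small $s,t$. Hence $\chi$ is an exponential, and near $z_j^*$

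$$B_j^*(z)=e^{2\alpha_j\cdot z}\,C_j,\qquad 3\le j\le L-2, \tag{13}$$

for a vector $\alpha_j$ and an invertible matrix $C_j$.

**Step 3: the form is symmetric or antisymmetric.** Fix $4\le\ell\le L-2$. Write $f=f_\ell+b_\ell^*$, $A=A_\ell$, $(\alpha,C)=(\alpha_\ell,C_\ell)$ and $(\alpha',C')=(\alpha_{\ell-1},C_{\ell-1})$. By (11) and (13), on an open set,

$$e^{2\alpha\cdot f(z)}A(z)^\top CA(z)=e^{2\alpha'\cdot z}\,C'. \tag{14}$$

The symmetric parts $C_+,C_+'$ and the antisymmetric parts $C_-,C_-'$ satisfy (14) separately. Each $A(z)$ therefore maps $\ker C'_\pm$ onto $\ker C_\pm$. By richness, every matrix maps the first kernel into the second. So each of $C_+$ and $C_-$ is zero or invertible.

If both were invertible, (14) would give $(C_+^{-1}C_-)A=A\,(C_+'^{-1}C_-')$. By (∗), $C_-$ would be a multiple of $C_+$, which is impossible. Thus $C$ and $C'$ are both symmetric or both antisymmetric.

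**Step 4: the scalar factors are constant.** We claim that $A(z)^\top\alpha=\pm\alpha'$.

In the antisymmetric case, let $\omega,\omega'$ be the constant two-forms with matrices $C,C'$. Equation (14) says that $f$ pulls $e^{2\alpha\cdot z}\omega$ back to $e^{2\alpha'\cdot z}\omega'$. Exterior differentiation gives $(A^\top\alpha-\alpha')\wedge\omega'=0$. A two-form whose wedge product with a nonzero one-form vanishes has rank at most two. Since $\omega'$ has rank $n\ge3$, the claim follows.

In the symmetric case, (14) says that $f$ is a local isometry between two pseudo-Riemannian metrics. For a constant metric $C$, the conformal change formula (Besse, 1987, §1.J) reads

$$\operatorname{Ric}(e^{2\phi}C)=-(n-2)\big(\nabla^2\phi-\nabla\phi\nabla\phi^\top\big)-\Big(\operatorname{tr}(C^{-1}\nabla^2\phi)+(n-2)\nabla\phi^\top C^{-1}\nabla\phi\Big)C.$$

For $\phi=\alpha\cdot z$, this is $(n-2)\alpha\alpha^\top$ plus a multiple of $C$. Isometries preserve the Ricci tensor, and $A^\top CA$ is a multiple of $C'$. Hence

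$$(A^\top\alpha)(A^\top\alpha)^\top-\alpha'\alpha'^\top$$

is a multiple of $C'$. Its rank is at most $2<n$, so it is zero, and the claim follows.

By richness, $Y^\top\alpha$ is now a multiple of $\alpha'$ for every matrix $Y$. This forces $\alpha=0$, and then $\alpha'=0$. So $A^\top CA=C'$ on an open set, and on all of $\mathbb R^n$ by analyticity.

**Step 5: the form is not symmetric.** Suppose $C$ is symmetric, and set $\tau(u,v,w)=\langle D^2f(u,v),CAw\rangle$. This tensor is symmetric in $(u,v)$. Differentiating $A^\top CA=C'$ shows that it is antisymmetric in $(v,w)$. Therefore

$$\tau(u,v,w)=-\tau(w,u,v)=\tau(v,w,u)=-\tau(u,v,w).$$

So $D^2f=0$ and $A$ is constant, contradicting richness. This proves (a).

**Sufficiency.** Take $F=J^{-1}C_L^{-1}$, so that $g_L=C_L\delta_L$. By (2) and (9), $g_\ell=C_\ell\delta_\ell$ for every $\ell$. Thus $K_\ell=C_\ell A_\ell$ is exact.

For a weight $w$ of block $\ell$, drop the index and define $\zeta(z)=A^\top C^\top\partial_wf$. Then $\partial_w\mathcal L=\langle\partial_wf,g_\ell\rangle=\langle\zeta,\delta_{\ell-1}\rangle$, and

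$$\langle D\zeta\,v,u\rangle=\langle(\partial_wA)v,CAu\rangle+\langle\partial_wf,C\,D^2f(u,v)\rangle.$$

The second term is symmetric in $(u,v)$. So is the first, as one sees by differentiating (9) in $w$ and using $C^\top=-C$. Hence $\zeta=\nabla a_w$ for a function $a_w$ on $\mathbb R^n$, which proves (b). ∎

**Remark.** If exactness is required, the output dimension plays no role. Suppose $z_L$ feeds a linear readout $R$ of any dimension, unseen by the blocks, and the rule is exact for an open set of readouts. The vectors $g_L=R^\top e$ span $\mathbb R^n$. Choosing perturbations for a basis and extending linearly gives an exact rule of the form (8), so (a) applies.

### 4.3 Fully connected networks

**Corollary 5.** *Consider a fully connected tanh network with at least 13 hidden layers, whose input, hidden and output layers all have width $n\ge3$. Suppose the weight matrices are invertible and have no zero entry. Then no forward-only rule for the hidden layers is faithful, or descending, on any nonempty open set of inputs and biases.*

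*Proof.* Let $z_0,\dots,z_6$ be the preactivations of hidden layers $1,3,\dots,13$. The maps $x\mapsto z_0$ and $e\mapsto g_6$ are invertible. A faithful rule for the network therefore gives one for these six blocks, each of the form

$$f(z)=V\tanh(W\tanh z+c).$$

We check richness. With $h=\tanh z$ and $u=Wh+c$, the entries of $V^{-1}Df$ are $W_{ij}\operatorname{sech}^2(u_i)(1-h_j^2)$. Suppose a matrix $Y$ is orthogonal to all these matrices. Then, on an open set of $u$,

$$\sum_i\operatorname{sech}^2(u_i)\,p_i(u)=0,\qquad p_i=\sum_jY_{ij}W_{ij}(1-h_j^2).$$

Each $p_i$ is a polynomial in $u$, since $W$ is invertible, so the identity extends to all real $u$. Continue it analytically in $u_i$, with the other coordinates fixed. The polynomial $p_i$ must vanish at the infinitely many poles of $\operatorname{sech}^2u_i$, so $p_i\equiv0$. The functions $1-h_j^2$ are linearly independent, and hence $Y=0$.

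By Theorem 4, $(\det Df)^2$ would be constant for the fourth block. But it is positive and tends to zero as $\|z\|\to\infty$. ∎

## 5 Discussion

Work on forward-only learning has largely varied the feedback and the local rule while keeping a standard architecture. Within its setting, Theorem 4 shows that no such variation can guarantee descent on every batch unless the interior blocks are symplectic. When all layers are of the form (3), the existing Hebbian rule already suffices, and what remains is to solve one linear equation at the input.

The results also give a meaning to the link between PEPITA and FF. In (3), the goodness is the function that generates the layer. More generally, Theorem 4(b) shows that the gradient in a symplectic block is always the difference of one local quantity measured in two passes. This is the Hebbian and anti-Hebbian form that Srinivasan et al. (2024) reached as an approximation.

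## 6 Limitations and future work

Our results concern small perturbations, and we report no experiments. Theorem 2(a) is exact only with a top-down inverse, and we do not prove that one can be learned. Theorem 2(b) gives no variance bound, Theorem 2(c) pays a factor of order $n/k$, and Theorem 3 is local. Proposition 1 uses large weights and says nothing about conditioning.

Theorem 4 assumes equal widths and rich analytic blocks with invertible Jacobians, so it does not cover ReLU networks. It also excludes rules that send errors or noise directly to hidden layers. Faithfulness is a worst-case requirement, and a rule that fails it may still learn a particular dataset. A quantitative version of Theorem 4, relating the bias of a rule to the distance from a symplectic network, is the natural next problem.

## Appendix A. Proof of Theorem 2

By (6), $J^\top\Omega J=\Omega$. Setting $Q=J^{-1}P$, we can rewrite (5) and the gradient as

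$$\Delta\theta=Da(x)\,v=Q^\top\Omega v,\qquad \nabla_\theta\mathcal L=Q^\top g_0. \tag{15}$$

**(a)** Here $x^{err}=x-\varepsilon v+o(\varepsilon)$ with $v=D\Psi(\hat y)\Omega^\top e$. Theorem 1 gives $\tilde e=\Omega J\,D\Psi(\hat y)\,\Omega^\top e$, and $\Omega$ is orthogonal.

**(b)** By (15), the $i$-th column of $Q$ is $Q_i=\Omega\nabla_xa_i$. Since $a_i$ is $C^2$ and $\Omega$ is antisymmetric,

$$\operatorname{div}Q_i=\operatorname{tr}(\Omega\nabla^2a_i)=0.$$

Our assumptions give polynomial growth of $\mathcal L\circ\Phi_\theta$, of $Q_i$ and of their first derivatives in $x$. Gaussian integration by parts, with all functions evaluated at $x+s\xi$, yields

$$\mathbb E\,\Delta\theta_i=\frac1s\,\mathbb E\big[(\mathcal L-\beta)\,Q_i\cdot\xi\big]=\mathbb E\operatorname{div}\big((\mathcal L-\beta)Q_i\big)=\mathbb E\,[g_0\cdot Q_i]=\mathbb E\,\partial_{\theta_i}\mathcal L.$$

The growth bounds are locally uniform in $\theta$, so the derivative commutes with the expectation.

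**(c)** Let $\Xi=\sum_j\xi_j\xi_j^\top$. This is a projector with $\mathbb E\,\Xi=\frac knI$. We have $\Omega v=\frac nk\Xi g_0$, so (15) gives unbiasedness. It also gives

$$\mathbb E\|\Delta\theta-\nabla_\theta\mathcal L\|^2\le\|Q\|^2\,\mathbb E\big\|(\tfrac nk\Xi-I)g_0\big\|^2=\|Q\|^2\big(\tfrac nk-1\big)\|g_0\|^2.$$

The block of $Q$ belonging to layer $\ell$ is $J_\ell^{-1}\,\partial z_\ell/\partial(W_\ell,c_\ell,b_\ell)$. Since $J_\ell^{-1}=\Omega^\top J_\ell^\top\Omega$, we get $\|Q\|^2\le L\Lambda^2\Gamma^2$. On the other hand $g_0=J_\ell^\top g_\ell$, so

$$\|\nabla_\theta\mathcal L\|^2\ge\sum_{\ell=1}^L\|g_\ell\|^2\ge L\Lambda^{-2}\|g_0\|^2.$$

Combining the three inequalities proves the bound.

**(d)** We use a rotational-invariance argument that is standard for matrix-vector queries (see Braverman et al., 2020). Assume $k+1\le n/2$, since otherwise the bound is trivial.

Every real symplectic matrix is a product of at most nine matrices $I+\Omega H$, with $H$ symmetric and supported on one half of the coordinates (Jin et al., 2020b). Each factor is a linear layer (3), because $H$ can be written as $W^\top SW$ with $S=\operatorname{diag}(I,-I)$.

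Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, with $\Omega$ acting as multiplication by $i$. Draw $J$ from the Haar measure on the unitary group, whose elements are both orthogonal and symplectic. Realize $J$ as above, preceded by a layer with $W_1=0$. Take $x=0$ and a fixed unit error $e$. Then $\Delta b_1=\Omega v$ and $\nabla_{b_1}\mathcal L=J^\top e$.

Treat $v$ as probe number $k+1$. Apply complex Gram–Schmidt to the probes as they are chosen, adding an arbitrary new direction whenever a probe is redundant. This gives orthonormal vectors $u_1,\dots,u_{k+1}$, each determined by the earlier responses and the randomness of the procedure.

Given the past, $Ju_j$ is uniform on the unit sphere orthogonal to the complex span of $Ju_1,\dots,Ju_{j-1}$. So the complex span $E$ of all the $Ju_j$ is a uniformly random subspace of real dimension $2(k+1)$. Since $J\Omega v\in E$,

$$\mathbb E\cos^2\angle(\Omega v,J^\top e)=\mathbb E\cos^2\angle(J\Omega v,e)\le\mathbb E\|\operatorname{proj}_Ee\|^2=\frac{2(k+1)}n.$$

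The bound therefore holds for some fixed $J$. For the mirror, $\Delta b_1$ is proportional to $\Xi J^\top e$, and the expected squared cosine is $k/n$. ∎

## Appendix B. Proof of Theorem 3

Work in a ball of small radius $r$ around $\theta^*$. Write $\|e\|_2^2=\mathbb E\|e\|^2$, and let $\bar\theta$ be a zero-loss point nearest to $\theta$. The map $\Phi$ is $C^2$ and the support is compact. Hence, uniformly over the support and with constants independent of small $r$,

$$P(\theta-\bar\theta)=e+O(d^2),\qquad \|e\|=O(d),\qquad M_\theta=M_{\theta^*}+O(r).$$

The function $t\mapsto d(\theta_t)^2$ is locally Lipschitz. Consider a time $t$ at which it is differentiable. The function $s\mapsto\|\theta_s-\bar\theta_t\|^2-d(\theta_s)^2$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. Therefore

$$\frac12\frac{\mathrm d}{\mathrm dt}d^2=\langle\theta-\bar\theta,\dot\theta\rangle=-\mathbb E\big[e^\top M_\theta e\big]+O\big(d^2\|e\|_2\big).$$

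Quadratic growth gives $d^2\le\|e\|_2^2/\gamma$, and $\|e\|_2=O(r)$. The right-hand side is thus

$$-\mathbb E\big[e^\top M_{\theta^*}e\big]+O(r)\,\|e\|_2^2.$$

In the aligned case, for $r$ small enough, this is at most $-\mu'\|e\|_2^2\le-\mu'\gamma d^2$. This gives the stated decay while the solution stays in the ball. Since $\|\dot\theta\|=O(d)$, the length of the path is $O(d(\theta_0))$. A solution starting close enough to $\theta^*$ therefore never leaves the ball, and it converges to a point with $d=0$.

In the anti-aligned case, the same expression is at least $\mu'\gamma d^2$. If $d(\theta_0)>0$, then $d$ grows exponentially while the solution remains in the ball. Since $d\le r$ there, the solution must exit. ∎

## Appendix C. Network constructions

**Proof of Proposition 1.** Let the given network be $r_\ell=\sigma_\ell(U_\ell r_{\ell-1}+c_\ell)$, with $r_0=x$. Write $q=(q^1,q^2)$ and $p=(p^1,p^2)$, with each part in $\mathbb R^m$. Start from $q^1=x$ and all other parts zero.

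Odd layers read $q$. For each $i\le m$, use two units with opposite signs, common bias $(c_\ell)_i$, and weight vectors $(w_i,\pm\beta\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th basis vector. When $q^2=0$ the two units have the same activity, and together they contribute

$$\big(0,\;2\beta\,\mathbf e_i\,\sigma_\ell(w_i\cdot q^1+(c_\ell)_i)\big)$$

to $\nabla_qG_\ell$. The layer therefore changes only $p^2$. Even layers read $p$ with weights $(\pm\beta\mathbf e_i,w_i)$, and likewise change only $q^1$. So $q^2$ and $p^1$ remain zero.

Take $w_i$ to be the $i$-th row of $\tau^{1-\ell}U_\ell$, and $\beta=(-1)^\ell\tau^\ell/2$. Let $\tau^\ell\tilde r_\ell$ be the content of the part just written. Then

$$\tilde r_\ell=\sigma_\ell(U_\ell\tilde r_{\ell-1}+c_\ell)+\tau^{-2}\,\tilde r_{\ell-2},\qquad \tilde r_0=x,\quad\tilde r_{-1}=0.$$

By induction, $\tilde r_\ell\to r_\ell$ uniformly on compact sets as $\tau\to\infty$. ∎

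**Proof of Proposition 2.** Write $f=R\Psi$, where $\Psi$ is the given network and $R$ selects coordinates from one half. Append paired coordinates $(\pi,y)$, with $\pi$ in that same half, and let $\Psi$ leave them unchanged.

Let $\Upsilon$ be the linear layer with goodness $\pm\kappa\,\pi\cdot Rz$. Choose the sign so that

$$\Upsilon(z,\pi,y)=\big(z\pm\kappa\,\Omega R^\top\pi,\;\pi,\;y+\kappa Rz\big).$$

Then $\Phi=\Psi^{-1}\circ\Upsilon\circ\Psi$ has $2L+1$ layers and maps $(x,0,0)$ to $(x,0,\kappa f(x))$.

Since $D\Psi$ is symplectic, $(D\Psi)^{-1}\Omega=\Omega\,D\Psi^\top$. At these inputs, therefore,

$$(J-I)(\delta x,\delta\pi,\delta y)=\kappa\,\big(\pm\Omega\,Df^\top\delta\pi,\;0,\;Df\,\delta x\big),$$

so $\|J-I\|=\kappa\|Df(x)\|$. For $F=\Omega^\top$ in the enlarged state space, $M=\Omega J\Omega^\top$, and hence $\|M-I\|=\kappa\|Df(x)\|$. ∎
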